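# An Entropy Criterion for Noisy Distributed Compressed Sensing with Arbitrary Support Models at Polynomial SNR

Claude

*Autonomous unpublished manuscript*

Abstract—**We study sensors that send noisy Gaussian measurements of $K$-sparse signals, at least $K+1$ each, to a Fusion Center (FC). The supports need not be equal. FC knows only that their tuple lies in a given family, which is arbitrary, and the nonzero magnitudes are bounded only from below. We assume that the signal-to-noise ratio (SNR) exceeds a polynomial in the total number of measurements. The results are as follows. 1) For every family, exact support recovery is governed by explicit inequalities of Slepian–Wolf type. They are sufficient with the constant $1/4$, and necessary with a constant that tends to $1/2$ as the failure probability tends to zero. 2) They tell, up to this gap, when $K+1$ measurements per sensor are enough. For sources in disjoint bands, each seen by a known set of sensors, $12+4\log N$ sensors per source suffice, where $N$ is the signal length. 3) If at most $d$ indices are replaced between neighbors on a long line of sensors, and each index stays on or off for at least $8\log N$ sensors, then the number of measurements per sensor is $K+\Theta(1+d/\log\mathrm{SNR})$.**

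Keywords—Distributed Compressed Sensing, Distributed Source Coding, Support Recovery, Structured Sparsity.

## I. INTRODUCTION

In a data collection network, each sensor compresses its own signal and reports to a fusion center (FC) over a noisy channel. Correlation between sensors should reduce the traffic. Park and Lee [1] showed how far it can do so when all signals have the same support of size $K$: with enough sensors, $K+1$ measurements per sensor identify that support.

A common support is only one kind of correlation. A source may be visible in part of the network, and supports may change gradually from place to place. In distributed source coding, the Slepian–Wolf theorem [2] treats all correlations through one system of inequalities. We seek such a system for noisy compressed sensing. In particular, we ask which correlations allow $K+1$ measurements per sensor.

There is a natural guess. Let sensor $s$ take $M_s$ measurements at SNR $\gamma$. If $K$ of them are spent on the amplitudes, the others carry about $\frac12(M_s-K)\log\gamma$ nats, and these rates should cover the conditional entropies of the supports. This guess can be far too pessimistic, because the first $K$ measurements also carry information about the support.

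We determine this information, up to a factor of about two, for every support model. Let $\mu$ be a distribution on the allowed tuples of supports under which only the sensors in a set $V$ vary. Let $p_{s,i}$ be the probability that index $i$ is active at sensor $s$. The criterion is

$$H(\mu)\le\theta\Big[\sum_{s,i}(1-p_{s,i})\log\frac1{1-p_{s,i}}+\sum_{s\in V}(M_s-K)\log\gamma\Big]\quad\text{for all }V,\mu. \tag{1}$$

Fix a failure probability $\delta\le1/6$, and let $\gamma$ exceed a suitable polynomial in $\sum_sM_s$. We prove that (1) is sufficient with $\theta=1/4$ and necessary with $\theta=1/2+2\delta$. The bounds hold at finite size and assume no independence, stationarity or bound on the dynamic range. The decoder is obtained by an existence argument, and we make no claim about its running time.

## II. RELATED WORKS

Baron *et al.* [3] introduced joint sparsity models, and Duarte *et al.* [4] gave measurement bounds of Slepian–Wolf form for general ensembles. Those bounds count dimensions in the absence of noise.

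Park and Lee [1] adapted the typicality decoder of Akçakaya and Tarokh [5] to a common support with noise. Park, Yu and Lee [6] added scaling laws and a converse. Their decoder uses only the $M-K$ residual dimensions. At $M=K+1$, their sufficient condition therefore asks for at least $2\log\binom NK/\log(1+\gamma)$ sensors.

Ramesh *et al.* [7] obtain $O(\log N)$ sensors for $M\approx K$ when the support is common, the magnitudes are within a fixed ratio, and $M\gtrsim\log N$. Jin and Rao [8] and Scarlett and Cevher [9] derive channel coding conditions for a single unrestricted support.

For an arbitrary family $\mathcal P$ of supports at one sensor, model-based compressed sensing gives stable recovery from $O(K+\log|\mathcal P|)$ measurements [10], [11]. Such a bound does not resolve the excess $M-K$. Slowly changing supports were studied by Vaswani and Lu [12].

Our proof borrows several ideas. The Markov chain that alternates between drawing data and drawing from the posterior was studied by Eaton [13]. The symmetry between the truth and a posterior draw is the planting trick, used for example in [14]. The weights in Proposition 1 follow the idea of interval coding due to Elias [15]. Log-determinant converses appear in [16], and the first sum in (1) occurs as an entropy bound for matroids in [17]. To our knowledge, criterion (1) and the argument for its sufficiency are new.

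## III. SYSTEM MODEL

Logarithms are natural. There are $S$ sensors. Sensor $s$ has a signal $\mathbf x_s\in\mathbb R^N$ with exactly $K\ge1$ nonzero entries, and FC receives

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf w_s\in\mathbb R^{M_s},\qquad M_s=K+m_s,\quad m_s\ge1. \tag{2}$$

All entries of the matrices $\mathbf F_s$ and the noise vectors $\mathbf w_s$ are independent $\mathcal N(0,1)$. The data at FC are all the $\mathbf r_s$ and $\mathbf F_s$. We write $n=\sum_sM_s$.

The *profile* of an ensemble $\mathbf x=(\mathbf x_1,\dots,\mathbf x_S)$ is its tuple of supports $\mathcal J=(\mathcal J_1,\dots,\mathcal J_S)$. A *support model* is any nonempty set $\mathcal P$ of profiles. An ensemble is *admissible* if its profile is in $\mathcal P$ and its nonzero entries have magnitude at least $\sqrt\gamma$, where $\gamma\ge1$ is the SNR. We study

$$P^*=\inf_{\text{decoders}}\ \sup_{\mathbf x\text{ admissible}}\Pr\{\text{the output is not the profile of }\mathbf x\}.$$

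Decoders may be randomized. The probability includes the matrices and the noise.

**Definition 1** (*Discounted Entropy*): Let $V$ be a nonempty set of sensors. A *$V$-slice* is a maximal subset of $\mathcal P$ whose members agree at all sensors outside $V$. A distribution $\mu$ on $\mathcal P$ is *$V$-local* if it is carried by one $V$-slice. Put $p_{s,i}=\mu\{i\in\mathcal J_s\}$ and $\varphi(p)=-(1-p)\log(1-p)$. For $\theta\ge0$, define

$$\Phi(\mu)=\sum_{s,i}\varphi(p_{s,i}),\qquad H_\theta(V)=\max_{\mu\ V\text{-local}}\big[H(\mu)-\theta\,\Phi(\mu)\big]\ge0. \tag{3}$$

The quantity $H_0(V)$ is the largest possible conditional entropy of the supports in $V$ given the others. The term $\theta\Phi$ is the discount earned by the first $K$ measurements. We note that $p(1-p)\le\varphi(p)\le p$.

## IV. POSTERIOR DECODER AND EVENTS

Fix $\delta\in(0,1)$, and put $b=8n/\delta$ throughout the paper. We first draw $\mathbf x$ from a prior $\lambda$ with positive weights on a finite set of admissible ensembles. Our bound will not depend on $\lambda$, and the prior is removed in Theorem 1.

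**Definition 2** (*Posterior Decoder*): The decoder draws $\mathbf x'$ from the posterior given the data and outputs the profile of $\mathbf x'$.

**Definition 3** (*Consistency*): Let $\hat{\mathbf x}_s(\mathcal J_s)\in\mathbb R^N$ be the least squares fit to $\mathbf r_s$ supported on $\mathcal J_s$. An ensemble $\mathbf z$ with profile $\mathcal J$ is *consistent* if, for every $s$,

$$\|\hat{\mathbf x}_s(\mathcal J_s)-\mathbf z_s\|\le b\quad\text{and}\quad\|\mathbf r_s-\mathbf F_s\hat{\mathbf x}_s(\mathcal J_s)\|\le b.$$

**Definition 4** (*Type*): Let $\mathbf x$ and $\mathbf x'$ have different profiles. Their *type* is $\tau=(V,(\rho_s)_{s\in V})$. Here $V$ is the set of sensors at which the supports differ, and $\rho_s$ is the largest number $\sqrt\gamma\,(1+\frac1{4K})^k$, $k=0,1,\dots$, that does not exceed $\|\mathbf x_s-\mathbf x'_s\|$.

Let $\mathrm E_\tau$ be the event that $\mathbf x$ and $\mathbf x'$ are both consistent and have type $\tau$. Given the data, $\mathbf x$ and $\mathbf x'$ are independent and identically distributed. Hence

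$$\Pr\{\text{failure}\}\le2\Pr\{\mathbf x\text{ is not consistent}\}+\sum_\tau\Pr\{\mathrm E_\tau\}. \tag{4}$$

Define a finite nonnegative matrix by

$$\mathbf T_\tau(\mathbf z,\mathbf z')=\Pr\{\mathbf x'=\mathbf z',\ \mathrm E_\tau\mid\mathbf x=\mathbf z\}.$$

By the same symmetry, $\lambda(\mathbf z)\mathbf T_\tau(\mathbf z,\mathbf z')$ is symmetric in its arguments. Thus $\mathbf T_\tau$ is self-adjoint on $L^2(\lambda)$, and its norm equals its spectral radius. It follows that

$$\Pr\{\mathrm E_\tau\}=\langle\mathbf 1,\mathbf T_\tau\mathbf 1\rangle_\lambda\le\lim_{L\to\infty}\|\mathbf T_\tau^L\mathbf 1\|_\infty^{1/L}. \tag{5}$$

We may therefore bound one error by studying a long chain of errors, in which each wrong ensemble becomes the truth of a fresh experiment.

## V. PROBABILITIES OF THE FAILURE EVENTS

For weights $q\in(0,1]^{V\times\{1,\dots,N\}}$, define the nonnegative cost

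$$c(\mathcal J,q)=\sum_{s\in V}\Big[\sum_{i\in\mathcal J_s}q_{s,i}+\sum_{i\notin\mathcal J_s}(q_{s,i}-1-\log q_{s,i})\Big]. \tag{6}$$

**Lemma 1:** For $V$-local $\mu$, we have $\Phi(\mu)=\inf_q\mathbb E_\mu c(\mathcal J,q)$. Moreover,

$$H_\theta(V)=\sup_{\mathcal G,\,q}\ \log\sum_{\mathcal J\in\mathcal G}e^{-\theta c(\mathcal J,q)}, \tag{7}$$

where $\mathcal G$ ranges over the $V$-slices.

**Lemma 2:** Fix the true ensemble $\mathbf x$.

(a) It is consistent with probability at least $1-\delta/4$.

(b) Fix a sensor, omit its subscript, and fix a set of $K$ indices. Restricted to the event that the residual norm is at most $b$, the least squares fit on these indices has density at $\mathbf z$ at most

$$\sqrt2\,(b^2M)^{m/2}\Big(\frac K{2\pi e}\Big)^{K/2}\|\mathbf z-\mathbf x\|^{-M}. \tag{8}$$

The next lemma describes one step of the chain. For a type $\tau$, put $\eta=K/(K+1)$ and

$$B_\tau=\prod_{s\in V}\Big(\frac{4b\sqrt{M_s}}{\rho_s}\Big)^{m_s},\qquad h_q(\mathbf x)=\exp\Big(-\sum_{s\in V}\frac K{2\rho_s^2}\sum_iq_{s,i}\,x_s(i)^2\Big).$$

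For a profile $\mathcal J$, put

$$W(\mathcal J,q)=\sum_{s\in V}\sum_{i\in\mathcal J_s}\log(1+\eta q_{s,i}),\qquad(U_{\mathcal J}q)_{s,i}=\begin{cases}\dfrac{\eta q_{s,i}}{1+\eta q_{s,i}},&i\in\mathcal J_s,\\[2mm]1,&i\notin\mathcal J_s.\end{cases}$$

**Lemma 3:** Let $\sqrt\gamma\ge4Kb$. For all $\mathbf x$, $\mathcal J$ and $q$,

$$\sum_{\mathbf x'\text{ with profile }\mathcal J}\mathbf T_\tau(\mathbf x,\mathbf x')\,h_q(\mathbf x')\le B_\tau\,e^{-W(\mathcal J,q)/2}\,h_{U_{\mathcal J}q}(\mathbf x). \tag{9}$$

The lemmas are proved in Appendix A.

## VI. CONVERGENCE RESULT AND INFORMATION BOUND

The first proposition bounds the rate at which long chains of errors die out. The second limits what any decoder can learn.

**Proposition 1:** Let $\sqrt\gamma\ge4Kb$. For every type $\tau$, the limit in (5) is at most

$$B_\tau\exp\big(H_{1/4}(V)+|V|/4\big). \tag{10}$$

**Proposition 2:** Let the profile $\mathcal J$ have a $V$-local distribution $\mu$, and let $A\ge1$. Given $\mathcal J$, the nonzero entries can be taken to be independent centered Gaussians with variances at least $A$, in such a way that

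$$I(\mathcal J;\text{data})\le\frac12\Phi(\mu)+\sum_{s\in V}\frac{m_s}2\log(eAn). \tag{11}$$

The proofs are in Appendices B and C.

The idea behind Proposition 1 is as follows. Along a chain of errors, an active coefficient moves like a Gaussian random walk. It starts at zero when its index enters the support, and it must return near zero when the index leaves. After $k$ steps, this return costs about $\frac12\log(k+1)$ nats. The weights $q$ record these durations, and they also serve to encode the sequence of profiles through (7). Comparing the two costs gives (10).

## VII. THEOREMS AND DISCUSSIONS

**Theorem 1:** Let $\mathcal P$ be any support model, $\delta\in(0,1)$ and $b=8n/\delta$. If

$$H_{1/4}(V)\le\sum_{s\in V}\frac{M_s-K}2\log\frac\gamma{b^6}\quad\text{for every nonempty }V, \tag{12}$$

then $P^*\le\delta$.

*Proof:* Since $H_{1/4}\ge0$, condition (12) implies $\sqrt\gamma\ge b^3\ge4Kb$. Thus Proposition 1 applies. Summing a geometric series over the possible values of $\rho_s$ gives

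$$\sum_{\rho_s}\rho_s^{-m_s}\le5K\gamma^{-m_s/2}.$$

By (5), (10) and (12), the types with a given $V$ have total probability at most $\prod_{s\in V}\epsilon_s$, where

$$\epsilon_s=5e^{1/4}K\Big(\frac{4\sqrt{M_s}}{b^2}\Big)^{m_s}\le\frac{26K\sqrt{M_s}}{b^2}.$$

As $n\ge2$, we have $\sum_s\epsilon_s\le26n^{3/2}/b^2\le\delta/3$. By (4) and Lemma 2(a),

$$\Pr\{\text{failure}\}\le\frac\delta2+\prod_s(1+\epsilon_s)-1\le\frac\delta2+e^{\delta/3}-1\le\delta.$$

This holds for every finitely supported prior. The randomized decoders form a convex, weak-$*$ compact set, on which the failure probability of each ensemble is affine and continuous. By the minimax theorem, every finite set of ensembles has a decoder that fails with probability at most $\delta$ on each member. By compactness, one decoder does so for all admissible ensembles. Q.E.D.

**Theorem 2:** Let $\mathcal P$ be any support model, $\delta\in(0,1/6]$ and $b=8n/\delta$. If $P^*\le\delta$, then

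$$H_{1/2+2\delta}(V)\le(1+3\delta)\sum_{s\in V}\frac{M_s-K}2\log(\gamma b^4)\quad\text{for every nonempty }V. \tag{13}$$

*Proof:* Put $\theta=\frac12+2\delta$ and $R=\sum_{s\in V}\frac{m_s}2\log(\gamma b^4)$. Suppose that (13) fails for $V$. By Lemma 1, there are a slice $\mathcal G$ and weights $q$ such that

$$e^{(1+3\delta)R}<\sum_{\mathcal J\in\mathcal G}e^{-\theta c(\mathcal J,q)}=\int_0^\infty\theta e^{-\theta u}|\mathcal G_u|\,du,$$

where $\mathcal G_u=\{\mathcal J\in\mathcal G:c(\mathcal J,q)\le u\}$. If $|\mathcal G_u|\le\frac\delta2e^{(1+3\delta)(R+u/2)}$ held for every $u$, the integral would be at most $\theta e^{(1+3\delta)R}$, which is impossible since $\theta<1$. Hence some $u$ satisfies

$$\log|\mathcal G_u|>(1+3\delta)\big(R+u/2-\log(2/\delta)\big). \tag{14}$$

Let $\mu$ be uniform on $\mathcal G_u$. Lemma 1 gives $\Phi(\mu)\le u$. Apply Proposition 2 with $A=\gamma n^2/\delta^2$. Since $\gamma b^4\ge eAn\,(4/\delta)^2$, we obtain

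$$I(\mathcal J;\text{data})+\log2\le u/2+R-\log(2/\delta).$$

By (14) and Fano's inequality, the Bayes failure probability exceeds $1-1/(1+3\delta)\ge2\delta$.

Each Gaussian coefficient has magnitude below $\sqrt\gamma$ with probability at most $\sqrt{\gamma/A}=\delta/n$. The ensemble is therefore admissible with probability at least $1-\delta$. This gives $P^*>\delta$, a contradiction. Q.E.D.

**Corollary 1:** Let $\delta\le1/6$. If $\gamma\ge b^{12}$, then (1) with $\theta=1/4$ implies $P^*\le\delta$. If $\gamma\ge b^{6/\delta}$, then $P^*\le\delta$ implies (1) with $\theta=1/2+2\delta$.

*Proof:* Criterion (1) says that $H_\theta(V)\le\theta\sum_{s\in V}m_s\log\gamma$ for all $V$. In the first case, $\frac12\log(\gamma/b^6)\ge\frac14\log\gamma$. In the second, $(1+3\delta)\log(\gamma b^4)\le(1+4\delta)\log\gamma$. Q.E.D.

The theorems answer the question about $K+1$ measurements as follows. Fix $\delta\le1/6$ and consider any sequence of support models. Then $M_s=K+1$ works at some SNR polynomial in $n$ if $H_{1/4}(V)=O(|V|\log n)$ uniformly in $V$, and only if $H_{1/2+2\delta}(V)=O(|V|\log n)$.

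We now evaluate the criterion for two models without a common support. The proofs are in Appendix D.

**Proposition 3** (*Partially Visible Sources*): Let each source $g$ occupy $K_g\ge1$ unknown indices in its own band of $N_g$ indices, the bands being disjoint. Let it be seen exactly by a known nonempty set $A_g$ of sensors, with $\sum_{g:s\in A_g}K_g=K$ for all $s$. Then

$$\sum_{g:A_g\subseteq V}K_g\Big(\log\frac{N_g}{K_g}-\theta|A_g|\Big)_+\le H_\theta(V)\le\sum_{g:A_g\subseteq V}K_g\big(3+\log N_g-\theta|A_g|\big)_+.$$

In particular, $M_s=K+1$ gives $P^*\le\delta$ if $\gamma\ge b^6$ and every $|A_g|\ge12+4\log N$.

For example, when $N=10^6$, it is enough that each source is seen by 68 sensors. No two sensors need to have the same support.

**Proposition 4** (*Drifting Supports*): Let $B\ge8\log N$ be an integer, $S\ge2B+1$, and $1\le d\le\min(K,N-K)$. Let $\mathcal P$ consist of the profiles with the following two properties.

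- For all $s<S$, $|\mathcal J_{s+1}\setminus\mathcal J_s|\le d$.
- For each index, every maximal run of consecutive sensors on which it is active, or on which it is inactive, has length at least $B$.

Let $\delta\le1/6$, $\gamma\ge b^{12}$ and $M_s=K+m$ for all $s$, with $m\ge1$. Then $m\ge160d/\log\gamma$ is sufficient for $P^*\le\delta$, and $m\ge d/(9\log\gamma)$ is necessary.

Naming a new index takes about $\log N$ nats, yet this factor is absent from Proposition 4. The extra measurements pay only for locating the changes along the line.

We close the section with three remarks on the strength of the theorems.

*1) The constant $1/2$ in the converse cannot be lowered.* Let $S=1$ and $M=K+1$, fix $0<\epsilon<1/2$, and let $\mathcal P$ consist of $\lceil e^{(1/2-\epsilon)K}\rceil$ disjoint sets. Then $H_\theta\ge(\frac12-\epsilon-\theta)K$. Decode by maximizing $\|\mathbf F\hat{\mathbf x}(\mathcal J)\|^2/\|\hat{\mathbf x}(\mathcal J)\|^2$.

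For a wrong set, rotation invariance shows that this ratio has the law of $1/[(\mathbf F_{\mathcal J}^{\mathrm T}\mathbf F_{\mathcal J})^{-1}]_{11}$, which is $\chi_2^2$. It exceeds $(1-\epsilon)K$ with probability $e^{-(1-\epsilon)K/2}$. For the true set and $\gamma\ge K$, the ratio divided by $K$ tends to one in probability, uniformly in $\mathbf x$. Indeed, $\|\mathbf F\mathbf x\|^2/\|\mathbf x\|^2\sim\chi_M^2$ and $\|\mathbf x\|\ge K$, while the noise and the fitting error have norms of order $\sqrt K$. Hence $P^*\to0$ at polynomial SNR, although $H_\theta$ grows linearly in $K$ for every $\theta<\frac12-\epsilon$.

*2) The criterion sees more than distances between supports.* Let all sensors share a support that contains one index from each of $K$ known pairs. Since $\varphi(p)+\varphi(1-p)$ is the binary entropy, $H(\mu)\le\Phi(\mu)/S$, with equality for uniform $\mu$. Thus four sensors succeed with $K+1$ measurements at $\gamma=b^6$, whereas one sensor needs an SNR exponential in $K$. Each support has $\binom K\ell$ rivals that differ from it in $\ell$ indices. A union bound that gains a constant factor per wrong index could not prove this.

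*3) Some polynomial factor in (12) is unavoidable.* Take $K=1$, $N=M_s=2$, and all $2^S$ profiles, so that $H_\theta(V)\le|V|\log2$. At each sensor, the two columns are within $\gamma^{-1/2}$ of each other with probability of order $1/\gamma$. With amplitude $\sqrt\gamma$, they are then confused with constant probability. Hence $\gamma$ must grow at least linearly in $S$.

## VIII. CONCLUSIONS AND FUTURE WORKS

For Gaussian measurements at polynomial SNR, one entropy criterion governs exact support recovery in every support model. It is the Slepian–Wolf condition with a discount $\theta\Phi$. The value $\theta=1/4$ is always sufficient, and a value close to $1/2$ is always necessary. The $K+1$ law of [1] thus extends well beyond common supports, and the criterion also shows where it stops.

We have not determined the best sufficient constant, which lies between $1/4$ and $1/2$. The regime of constant SNR is not covered. Efficient decoders for the models of Propositions 3 and 4 are also left open.

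## APPENDIX

We use the digamma inequality $\psi(y+\frac12)\ge\log y$ for $y>0$. It implies $\mathbb E\log\chi_j^2\ge\log(j-1)$ for $j\ge2$. With Stirling's formula, it also implies $\Gamma(y+\frac12)\le\sqrt{2\pi}\,(y/e)^y$.

### A. Proofs of Lemmas 1, 2 and 3

*Lemma 1.* An entry with marginal $p$ and weight $q$ contributes $q-(1-p)-(1-p)\log q$ to $\mathbb E_\mu c$. The infimum over $q\in(0,1]$ is $\varphi(p)$, approached as $q\to1-p$. Entries outside $V$ have $p\in\{0,1\}$ and contribute nothing to $\Phi$. This proves the first claim.

Consequently, $H_\theta(V)$ is the supremum of $H(\mu)-\theta\,\mathbb E_\mu c(\mathcal J,q)$ over slices $\mathcal G$, weights $q$, and distributions $\mu$ on $\mathcal G$. Maximizing over $\mu$ by the Gibbs variational principle gives (7).

*Lemma 2.* Fix a sensor and a set $\mathcal J$ of $K$ indices. Put $v^2=1+\sum_{i\notin\mathcal J}x(i)^2$. Then

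$$\mathbf r=\mathbf F_{\mathcal J}\mathbf x_{\mathcal J}+v\mathbf g,$$

where $\mathbf g$ is standard Gaussian and independent of $\mathbf F_{\mathcal J}$. The fit on $\mathcal J$ is $\mathbf x_{\mathcal J}+v\mathbf d$, where $\mathbf d=\mathbf F_{\mathcal J}^+\mathbf g$. The squared residual is $v^2\chi_m^2$, independent of $\mathbf d$.

The density of $\mathbf d$ at $\mathbf y$ is

$$(2\pi)^{-K/2}\,\mathbb E\big[\det(\mathbf F_{\mathcal J}^{\mathrm T}\mathbf F_{\mathcal J})^{1/2}e^{-\|\mathbf F_{\mathcal J}\mathbf y\|^2/2}\big].$$

Rotate $\mathbf y$ to the first axis and rescale the first column. This shows that the density is proportional to $(1+\|\mathbf y\|^2)^{-(M+1)/2}$. Thus $\mathbf d$ has the law of a standard Gaussian vector in $\mathbb R^K$ divided by an independent $\chi_{m+1}$. Its normalizing constant is $\Gamma(\frac{M+1}2)/[\pi^{K/2}\Gamma(\frac{m+1}2)]$.

For (a), take the true support, so that $v=1$. Then $\mathbb E\|\mathbf d\|\le\sqrt K\,\mathbb E\chi_2^{-1}\le2\sqrt K$, and the mean residual norm is at most $\sqrt m$. Markov's inequality, summed over the sensors, bounds the probability of inconsistency by $2n/b=\delta/4$.

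For (b), use $\Pr\{\chi_m^2\le t\}\le(t/2)^{m/2}/\Gamma(\frac m2+1)$. For $\mathbf z$ supported on $\mathcal J$, we have $v^2+\|\mathbf z_{\mathcal J}-\mathbf x_{\mathcal J}\|^2=1+\|\mathbf z-\mathbf x\|^2$. The restricted density is therefore at most

$$\frac{(b^2/2)^{m/2}\,\Gamma(\frac{M+1}2)}{\pi^{K/2}\,\Gamma(\frac m2+1)\Gamma(\frac{m+1}2)}\cdot\frac v{(1+\|\mathbf z-\mathbf x\|^2)^{(M+1)/2}}.$$

The second factor is at most $\|\mathbf z-\mathbf x\|^{-M}$. Now (8) follows from

$$\Gamma(\tfrac m2+1)\Gamma(\tfrac{m+1}2)=2^{-m}\sqrt\pi\,m!,\qquad\Gamma(\tfrac{M+1}2)\le\sqrt{2\pi}\Big(\frac M{2e}\Big)^{M/2},\qquad\Big(\frac MK\Big)^{K/2}\le e^{m/2}.$$

*Lemma 3.* Condition on the true ensemble $\mathbf x$, and write $\hat{\mathbf x}_s=\hat{\mathbf x}_s(\mathcal J_s)$. Suppose that $\mathrm E_\tau$ occurs and $\mathbf x'$ has profile $\mathcal J$. For $s\in V$, we then have $\|\hat{\mathbf x}_s-\mathbf x'_s\|\le b\le\rho_s/(4K)$. Hence

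$$\|\mathbf r_s-\mathbf F_s\hat{\mathbf x}_s\|\le b,\qquad u_s:=\frac{\|\hat{\mathbf x}_s-\mathbf x_s\|}{\rho_s}\in\Big[1-\frac1{4K},\,1+\frac1{2K}\Big]. \tag{15}$$

The inequality $\eta y^2\le z^2+K(y-z)^2$, together with $q\le1$, also gives

$$h_q(\mathbf x')\le e^{|V|/32}\,h_{\eta q}(\hat{\mathbf x}).$$

The left side of (9) is thus at most $e^{|V|/32}$ times the expectation of $h_{\eta q}(\hat{\mathbf x})$ on the event that (15) holds for all $s\in V$. This expectation involves only the data, so it factors over the sensors.

Fix $s\in V$, omit the subscript, and put $a=\rho^2/K$. In the range (15),

$$u^{-M}\le2\,(4/3)^m\,e^{K(1-u^2)/2}.$$

By (8), the density of $\hat{\mathbf x}$ restricted to (15) is at most

$$2\sqrt2\,\Big(\frac43\Big)^m\Big(\frac{b\sqrt M}\rho\Big)^m(2\pi a)^{-K/2}e^{-\|\mathbf z-\mathbf x\|^2/(2a)}.$$

We integrate the Gaussian factor against $h_{\eta q}$, one coordinate at a time. An index outside $\mathcal J_s$ contributes $e^{-x(i)^2/(2a)}$. An index in $\mathcal J_s$ contributes

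$$\int\frac{e^{-(z-x(i))^2/(2a)}}{\sqrt{2\pi a}}\,e^{-\eta q_iz^2/(2a)}\,dz=(1+\eta q_i)^{-1/2}\exp\Big(-\frac{\eta q_i}{1+\eta q_i}\cdot\frac{x(i)^2}{2a}\Big).$$

Since $2\sqrt2\,e^{1/32}(4/3)^m\le4^m$, multiplying over $s\in V$ proves (9).

### B. Proof of Proposition 1

The prior has finite support. Hence $\mathbf 1\le Ch_{q^L}$, where $q^L$ is the all-ones weight and $C$ does not depend on $L$.

Expand $(\mathbf T_\tau^L\mathbf 1)(\mathbf x)$ according to the profiles $\mathcal J^1,\dots,\mathcal J^L$ visited by the chain. They all lie in the $V$-slice $\mathcal G$ that contains the profile of $\mathbf x$. For each such sequence, define backward in time

$$q^{t-1}=U_{\mathcal J^t}q^t,\qquad W_t=W(\mathcal J^t,q^t),\qquad t=L,\dots,1.$$

Note that $q^t$ depends only on $\mathcal J^{t+1},\dots,\mathcal J^L$. Applying Lemma 3 $L$ times and using $h_{q^0}\le1$, we get

$$(\mathbf T_\tau^L\mathbf 1)(\mathbf x)\le CB_\tau^L\sum_{\mathcal J^1,\dots,\mathcal J^L\in\mathcal G}\exp\Big(-\frac12\sum_{t=1}^LW_t\Big). \tag{16}$$

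We now compare the $W_t$ with the costs. In the sums below, $j$ ranges over the pairs $(s,i)$ with $s\in V$, and $j\in\mathcal J$ means $i\in\mathcal J_s$. From (6),

$$c(\mathcal J^t,q^t)=\Big[K|V|-\sum_j(1-q_j^t)\Big]+\sum_{j\notin\mathcal J^t}\log\frac1{q_j^t}. \tag{17}$$

For $t=L$, the bracket equals $K|V|$. For $t<L$, the weight $q^t$ equals one outside $\mathcal J^{t+1}$, so the bracket equals

$$\sum_{j\in\mathcal J^{t+1}}\frac{\eta q_j^{t+1}}{1+\eta q_j^{t+1}}\le W_{t+1}.$$

For the last sum in (17), put $\Psi(q)=\sum_j\log(1/q_j)\ge0$. Since $K\log(1/\eta)\le1$,

$$\Psi(q^{t-1})\le\sum_{j\in\mathcal J^t}\log\frac1{q_j^t}+W_t+|V|.$$

Therefore

$$\sum_{j\notin\mathcal J^t}\log\frac1{q_j^t}\le\Psi(q^t)-\Psi(q^{t-1})+W_t+|V|.$$

The terms in $\Psi$ telescope, and $\Psi(q^L)=0$. Summing (17) over $t$ gives

$$\sum_{t=1}^Lc(\mathcal J^t,q^t)\le2\sum_{t=1}^LW_t+(K+L)|V|.$$

The sum in (16) is consequently at most

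$$e^{(K+L)|V|/4}\sum_{\mathcal J^1,\dots,\mathcal J^L\in\mathcal G}\ \prod_{t=1}^Le^{-c(\mathcal J^t,q^t)/4}.$$

Sum first over $\mathcal J^1$, then over $\mathcal J^2$, and so on. When we sum over $\mathcal J^t$, the weights $q^t,\dots,q^L$ are fixed, so Lemma 1 bounds that sum by $e^{H_{1/4}(V)}$. Taking $L$-th roots and letting $L\to\infty$ proves (10).

### C. Proof of Proposition 2

Give an active entry $(s,i)$ the variance $Av_{s,i}$, where $v_{s,i}=1/(1-p_{s,i})$ if $p_{s,i}<1$, and $v_{s,i}=K$ otherwise. The received vectors are independent given the profile and the matrices. Hence

$$I(\mathcal J;\text{data})\le\sum_sI(\mathcal J_s;\mathbf r_s\mid\mathbf F_s),$$

and the terms with $s\notin V$ vanish.

Fix $s\in V$, omit the subscript, and let $\mathbf f_i$ be the columns of $\mathbf F$. The Gaussian law maximizes entropy for a given covariance, so

$$2I(\mathcal J;\mathbf r\mid\mathbf F)\le\mathbb E\log\det\Big(\mathbf I+A\sum_ip_iv_i\mathbf f_i\mathbf f_i^{\mathrm T}\Big)-\mathbb E\log\det\Big(\mathbf I+A\sum_{i\in\mathcal J}v_i\mathbf f_i\mathbf f_i^{\mathrm T}\Big). \tag{18}$$

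The first determinant equals

$$\sum_{|\mathcal U|\le M}A^{|\mathcal U|}\det(\mathbf F_{\mathcal U}^{\mathrm T}\mathbf F_{\mathcal U})\prod_{i\in\mathcal U}p_iv_i,$$

where $\mathcal U$ ranges over sets of indices. We have $\mathbb E\det(\mathbf F_{\mathcal U}^{\mathrm T}\mathbf F_{\mathcal U})=M!/(M-|\mathcal U|)!\le M!$. By Jensen's inequality, the first expectation in (18) is at most

$$M\log A+\log M!+\sum_i\log(1+p_iv_i).$$

The second determinant is at least $A^K\det(\mathbf F_{\mathcal J}^{\mathrm T}\mathbf F_{\mathcal J})\prod_{i\in\mathcal J}v_i$. The Gram determinant is a product of independent variables $\chi_{m+1}^2,\dots,\chi_M^2$. The second expectation is thus at least

$$K\log A+\log\frac{(M-1)!}{(m-1)!}+\sum_ip_i\log v_i.$$

If $p_i<1$, then $\log(1+p_iv_i)-p_i\log v_i=\varphi(p_i)$. At most $K$ indices have $p_i=1$, and each of them contributes at most $1/K$. Finally, $M\,(m-1)!\le M^m$. Hence (18) is at most

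$$\sum_i\varphi(p_i)+m\log(AM)+1.$$

Summing over $s\in V$ proves (11).

### D. Proofs of Propositions 3 and 4

*Proposition 3.* Under a $V$-local $\mu$, only sources with $A_g\subseteq V$ can vary. Let $p_i$ be the probability that index $i$ is occupied, and let $\Phi_g$ be the sum of $\varphi(p_i)$ over band $g$. Then $\Phi(\mu)=\sum_g|A_g|\Phi_g$ and $\Phi_g\le K_g$.

For the lower bound, make the sources with a positive term independent and uniform, and fix the others.

For the upper bound, fix a band. Let $\mathcal U$ hold its $K_g$ largest marginals, let $t$ be the smallest of these, and put

$$\epsilon=\sum_{i\in\mathcal U}(1-p_i)=\sum_{i\notin\mathcal U}p_i.$$

Then $\Phi_g\ge\sum_ip_i(1-p_i)\ge t\epsilon+(1-t)\epsilon=\epsilon$. Also, $\Phi_g\ge\epsilon\log(1/\epsilon)$, because $1-p_i\le\epsilon$ on $\mathcal U$. By subadditivity and Jensen's inequality, the entropy of this source is at most

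$$\Phi_g+\sum_ip_i\log\frac1{p_i}\le\Phi_g+\epsilon+\epsilon\log\frac{N_g}\epsilon\le(3+\log N_g)\Phi_g.$$

Subtracting $\theta|A_g|\Phi_g$ and summing over $g$ proves the upper bound. The last claim follows from Theorem 1.

*Proposition 4.* Regard a profile as a binary $S\times N$ array, and let $\Delta$ denote Hamming distance. Two independent draws from a $V$-local $\mu$ have mean distance $2\sum p_{s,i}(1-p_{s,i})\le2\Phi(\mu)$. Hence some $\mathcal J^\circ$ in the slice of $\mu$ has $\mathbb E_\mu\Delta(\mathcal J,\mathcal J^\circ)\le2\Phi(\mu)$. With $z=e^{-1/8}$, the Gibbs principle gives

$$H(\mu)-\tfrac14\Phi(\mu)\le\log\sum_{\mathcal J\text{ in the slice}}z^{\Delta(\mathcal J,\mathcal J^\circ)}.$$

For each index, split the sensors at which $\mathcal J$ and $\mathcal J^\circ$ differ into intervals, by intersecting the runs of $\mathcal J$ with those of $\mathcal J^\circ$. These labeled intervals lie in $V$ and determine $\mathcal J$. Each one is either a full run of $\mathcal J$, of length at least $B$, or has an end next to a switch of its index in $\mathcal J^\circ$.

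At most $4d$ switches of $\mathcal J^\circ$ are adjacent to any sensor. The sum of $z^{\text{length}}$ over all possible labeled intervals is therefore at most

$$|V|\,\frac{Nz^B+4dz}{1-z}\le40d|V|.$$

Using $\prod(1+y)\le e^{\sum y}$, we obtain $H_{1/4}(V)\le40d|V|$. The right side of (12) is at least $\frac14m|V|\log\gamma$, which proves sufficiency.

For necessity, let $s=B+1$. Keep $K-d$ indices active everywhere, and take $d$ disjoint pairs of other indices. Sensors before $s$ use the first member of each pair, and sensors after $s$ use the second. Sensor $s$ chooses from each pair uniformly and independently. All these profiles lie in $\mathcal P$, and $H(\mu)=\Phi(\mu)=d\log2$. Theorem 2 with $V=\{s\}$ gives

$$\tfrac16d\log2\le(\tfrac12-2\delta)\,d\log2\le(1+3\delta)\,\tfrac m2\log(\gamma b^4)\le m\log\gamma.$$

Hence $m\ge d/(9\log\gamma)$. Q.E.D.
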